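# Decentralized Tracking in Planar Bandit Networks: The Optimal Regret Is $\lambda^{3/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study non-stationary bandits played by the users of a planar interference network. Each user selects a band and sees only its own noisy reward. The mean of this reward depends on the bands of its neighbors, and changes at an average rate $\lambda$. Users can signal to one another only by interfering. We determine the minimax regret per user and per slot, against the best joint allocation of each slot, up to logarithmic factors and uniformly in the network size. It is

$$\min\left\{\sqrt{\lambda/\Delta_m},\ \lambda^{3/7}\right\},$$

where $\Delta_m\ge 0$ is a lower bound on the non-zero changes of a mean. A central controller attains $\sqrt\lambda$ for every $\Delta_m$. Thus, decentralization costs only logarithmic factors when changes are large, and a polynomial factor when they can be arbitrarily small, even though interference provides a reliable signaling channel. The upper bound is attained by a hierarchical change-detection algorithm. It holds for any fixed number of bands, needs no gap between arms and no spacing between changes, and allows switching costs.

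## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly picks an arm and sees the reward of that arm alone. Radio access technique (RAT) selection is a natural application: the arms are frequency bands, and blockages alter their quality at unpredictable instants. Ghatak [1] models these instants by Poisson arrivals, requires every non-zero change of a mean to be at least $\Delta_m$, and restarts Thompson sampling when a detector fires. That paper argues that band selection in a massive network has to be decentralized. Its analysis, however, follows one user with two bands and treats the interference as given. More bands and switching costs are left open.

When all the users learn, the interference seen by one is the decision of another. A single blockage can alter the best allocation far away, and the users concerned can be informed only by disturbing them. We ask how closely such a network can follow its optimum, as a function of $\lambda$ and $\Delta_m$.

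**Related Work:** For one learner, passively adaptive policies forget old rewards [2], and actively adaptive policies restart after a detection [3], [4]. The worst-case regret per slot is of order $\sqrt\lambda$ up to logarithms, with or without a minimum change size [2], [4]. Forced exploration can be avoided when all the arms change together [5].

A main lesson of the multi-player literature is that deliberate collisions can replace a controller [6]. In stationary collision models, they recover the order of the centralized regret [7], [8]. Square-root regret was recently obtained for adversarial rewards as well [9]. A price of decentralization is known for gap-dependent regret when signaling is excluded [10].

Two lines of work are closest to ours. Wei and Srivastava [11] obtain regret $O(T^{(1+\nu)/2}\ln T)$ under $O(T^\nu)$ changes. They consider a fixed set of players who all collide with each other, share the same means, and face a minimum gap. Bandits on coordination graphs [12] have our local reward structure, but are stationary and centrally controlled. Outside the MAB literature, [13] relates one-shot coordination to network geometry, and [14] maintains approximate optima on planar graphs with centralized access to the data. To our knowledge, the optimal tracking rate of a large decentralized network was not known.

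Our algorithm uses several classical tools: signaling by collisions [7], optimization over separators [15], ball growing and pipelining on trees [16], intersections of confidence intervals [17], and bonuses that grow while an action is neglected [18]. Counting communication as bits times distance follows [19].

### 1.1 Contributions and Organization

- We propose hierarchical change-detection (H-CD) in Section 2. In Section 3, we bound its regret for every sequence of changes. We also show that a central controller attains $\sqrt\lambda$ up to logarithms.
- In Section 4, we prove a matching lower bound for all decentralized policies, with two bands and Poisson change instants. The obstruction is that exploring cheaply requires many users to act on fresh information, and delivering that information costs regret.
- In Section 5, we apply the upper bound to RAT selection.

The exponent has a short informal explanation. A new joint allocation costs about one unit of regret per user to distribute. A network with regret $1/\ell$ can therefore afford one allocation, and one round of forced probes, every $\ell$ slots. A hidden change of size $\delta$ is found by the probes after $\delta^{-2}$ such epochs, or by an affordable planned test after $\delta\ell$ epochs. The worst case is $\delta=\ell^{-1/3}$, which costs $\ell^{4/3}$. Balancing $1/\ell$ against $\lambda\ell^{4/3}$ gives $\lambda^{3/7}$.

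## 2 The Networked Bandit Setting

The $n$ users are the vertices of a graph $G$. We write $N[v]$ for the set consisting of $v$ and its neighbors. In slot $t$, user $v$ selects a band $x_v(t)\in\{1,\dots,K\}$, where $K\ge2$, and observes only

$$Y_v(t)=\mu_{v,t}(x(t))+\sigma\xi_v(t).$$

Here $\sigma>0$, the $\xi_v(t)$ are independent standard normal variables, and $\mu_{v,t}(x)\in[0,1]$ depends only on the bands in $N[v]$. The users know $G$, their own labels, the slot index and the parameters of the model. They also share a random seed. The means may be random, but are independent of the seed and the noise.

An *entry* $e$ of user $v$ is an assignment of bands to $N[v]$, and $\mu_e(t)$ denotes its mean. As in [1], we require

$$|\mu_e(t)-\mu_e(t')|\in\{0\}\cup[\Delta_m,\infty)\qquad\text{for all }e,t,t'.\tag{1}$$

The value $\Delta_m=0$ imposes no restriction, and we then read $1/\Delta_m$ as $\infty$.

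A *change* is a pair $(v,t)$ with $\mu_{v,t}\ne\mu_{v,t-1}$. Let $S_T$ be the number of changes up to slot $T$. The environment has *rate at most $\lambda$* if $\limsup_T\mathbb E[S_T]/(nT)\le\lambda$. This includes Poisson changes with any dependence between users.

**Assumption 1.** The degrees of $G$ are at most $d$. Every induced subgraph with $m$ vertices has a set of at most $\kappa\sqrt m$ vertices whose removal leaves components of at most $2m/3$ vertices.

This holds for planar graphs [15] and unit-disk graphs [20] of bounded degree.

**Assumption 2.** Suppose that $v$ is on band 1 and all its neighbors are on band 2. In every slot, moving any one neighbor to band 1 lowers the mean of $v$ by at least $\Delta_I>0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K,d,\kappa,\sigma,\Delta_I$.

**Regret:** We compare with the best joint allocation of each slot:

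$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_x\sum_v\mu_{v,t}(x)-\sum_v\mu_{v,t}(x(t))\Big).$$

The quantity of interest is

$$\rho(\lambda,\Delta_m)=\sup_G\ \inf_{\text{policy}}\ \sup_{\text{environment}}\ \limsup_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{nT}.$$

The graphs satisfy Assumption 1. The environments have rate at most $\lambda$ and satisfy (1) and Assumption 2.

**H-CD:** The algorithm has one tuning parameter $\ell=2^J\ge4$. Put

$$L=\ln\ell,\qquad r_j=\ell/2^j,\qquad \Lambda=\min\{\ell^{1/3},1/\Delta_m\}.$$

*Clusters.* A few users are frozen on band 2. The components of the remaining graph, called *islands*, do not affect one another. We consider only entries in which the frozen users are on band 2.

Each island has nested partitions $\mathcal P_0,\dots,\mathcal P_J$ into connected *clusters*, ending with singletons (Lemma 1). Each cluster has a *leader*, and its *children* are the clusters of the next level inside it. The *boundary* $\Gamma(B)$ consists of both endpoints of every island edge that leaves $B$.

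*Time.* An *epoch* has $\tau=\lceil C\ell L^4\rceil$ slots, and a *cycle* has $\ell^2$ epochs. All statistics and queues are erased between cycles. Epoch $k$ of a cycle has a default allocation $x^k$, with $x^1\equiv2$. An entry is *played* in epoch $k$ if it agrees with $x^k$.

*Change-detection.* For each entry $e$, its user divides the epochs into *runs*. A *window* $W$ is a block of consecutive samples of $e$, with average $\bar Y_W$. Let $a=C\sqrt L\ge1$. In each epoch, after sampling, the user computes

$$I_e=[0,1]\cap\bigcap_W\left[\bar Y_W-\frac a{\sqrt{|W|}},\ \bar Y_W+\frac a{\sqrt{|W|}}\right],$$

where $W$ ranges over the windows of the current run. If $I_e$ is empty, a new run starts with the next epoch.

The estimate $\hat\mu_e$ equals 1 until $e$ has been played in the run. It is then set to a point of $I_e$, rounded to a multiple of $1/\ell$. It is chosen again only when $\max\{|I_e|,1/\ell\}$ has at least halved since the last choice. We write $\hat\mu_e(k)$ for the estimate at the start of epoch $k$.

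*Reports.* If any of its estimates changes in an epoch, a user issues one *report* containing its label and all its estimates. A copy is addressed to each of its $J+1$ leaders. Let $Q_B$ be the number of reports addressed to the leader of $B$ and unread when the upload starts. The cluster is *busy* if $Q_B\ge\ell$.

*Indices.* Algorithm 1 places each user under the control of one cluster. Let $p^i_e(k,w)$ count the epochs among $k-w,\dots,k-1$ in which $e$ was played under the control of a cluster of $\mathcal P_i$. Define

$$\beta^i_e(k)=\frac1\ell\max_{1\le w\le k}\frac{w}{1+p^i_e(k,w)},\qquad U^i_e(k)=\hat\mu_e(k)+12a\,\beta^i_e(k).\tag{2}$$

The estimates change rarely and are reported. The bonuses change in every epoch, but the leaders can compute them from their own past decisions.

---

**Algorithm 1: H-CD, epoch $k$ on one island**

1. Play $x^k$ for $\ell$ slots, obtaining $\ell$ samples of each played entry.
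2. *Probe:* obtain one sample of every entry.
3. Update the estimates and issue the reports.
4. *Upload:* the leader of each cluster $B$ reads $\min\{\ell,Q_B\}$ reports.
5. *Download:* for $j=0,\dots,J$, the leader of each $B\in\mathcal P_j$ acts as follows.
   - If $B$ is busy, it tells the children so and does nothing else.
   - Otherwise, if $j=0$ or the parent is busy, $B$ *takes control*: it sets $i=j$ and puts $\Gamma(B)$ on band 2. In the remaining case, it receives $i$ and the bands of $\Gamma(B)$ from its parent.
   - It finds the lexicographically first assignment of $B\setminus\Gamma(B)$ that maximizes the sum of the indices $U^i_e(k+1)$ played by the users of $B$.
   - It sends $i$ and the bands of $\Gamma(B')$ to each child $B'$.
6. The bands obtained by the singletons form $x^{k+1}$.

During steps 4 and 5, users who are not involved in a transmission play $x^k$.

---

## 3 Mathematical Characterization of H-CD

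We condition on the sequence of means. For a given island and cycle, there are two failure events.

- $E_1$: some transmitted bit is decoded incorrectly.
- $E_2$: the average noise in some window $W$ of the cycle exceeds $a/\sqrt{|W|}$ in absolute value.

Outside these events, regret comes from cluster boundaries, signaling, busy leaders and estimation. We treat these sources in turn.

**Lemma 1.** *One can freeze at most $Cn/\ell$ users so that every island has at most $\ell^2$ users. An island with $m$ users has nested partitions with the following properties.*

1. *At most $Cm/\ell$ edges join different clusters of $\mathcal P_0$.*
2. *Each $B\in\mathcal P_j$ has at most $r_j^2$ users, and a spanning tree of depth at most $Cr_jL$ rooted at its leader.*
3. *At most $C|B|/r_j\le Cr_j$ edges join different children of $B\in\mathcal P_j$.*

*Proof.* Take an induced subgraph with $m'$ vertices, and let $r\ge1$. Apply Assumption 1 repeatedly to components with more than $r^2$ vertices. When a component of size $s$ is split, charge $\kappa/\sqrt s$ to each of its vertices. The sizes decrease geometrically, so each vertex is charged at most $C/r$. Hence at most $Cm'/r$ vertices are removed. Applied to $G$ with $r=\ell$, this gives the frozen set.

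Now let $m'\le\ell^2$. Make the removed vertices singletons. In what remains, grow a ball until the number of edges leaving it is at most $1/r$ times its size. Remove that ball and repeat. Each growth step multiplies the size by at least $1+1/(dr)$, so all radii are at most $CrL$. In total, at most $Cm'/r$ edges are cut.

Apply this construction to the island with $r=r_0$, and then to each cluster of $\mathcal P_j$ with $r=r_{j+1}$. ∎

From now on, fix an island with $m$ users and the first $h\le\ell^2$ epochs of a cycle. Let $M$ be the number of reports issued in these epochs.

**Lemma 2.** *Algorithm 1 can be implemented in $\tau$ slots, with $\mathbb P(E_1\cup E_2)\le2/\ell$. Outside $E_1$, the number of pairs (user, slot) in which the user leaves its default band is at most $C\tau(mh/\ell+M)$.*

*Proof.* *Probes.* Color the island with at most $d^2+1$ colors so that users within distance two have different colors. Go through all assignments of bands to colors. This samples every entry in a constant number of slots.

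*Bits.* Suppose that $u$ sends $z\in\{-1,1\}$ to a neighbor $v$, at a time known to the island users in $N[v]$. The seed supplies fresh uniform signs $\zeta_s$ for $CL$ slots. User $v$ stays on band 1. User $u$ is on band 1 when $\zeta_s=z$, and on band 2 otherwise. The other neighbors of $v$ stay on band 2.

By Assumption 2, the variables $-z\zeta_sY_v(s)$ have means at least $\Delta_I/2$, however the environment changes. They are independent and sub-Gaussian with variance proxy $1+\sigma^2$. Thus, the sign of $-\sum_s\zeta_sY_v(s)$ equals $z$, except with probability at most any prescribed negative power of $\ell$.

A cycle contains polynomially many bits in $\ell$. A union bound over the first error gives $\mathbb P(E_1)\le1/\ell$. It also contains polynomially many windows. Each sample is assigned to an entry before its noise is drawn, so the Gaussian tail bound gives $\mathbb P(E_2)\le1/\ell$.

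*Words.* A *word* has $CL$ bits, enough for a report. Color the directed edges with a constant number of colors, so that edges whose receivers are within distance two have different colors. Serving the colors in turn gives a *frame* of $CL^2$ slots, in which each directed edge can carry a word. Each word carried over an edge causes at most $CL^2$ departures from default bands. Unused edges cause none.

*Upload.* The levels are served in turn. Each user keeps a first-in first-out queue for each level. Let $D\le C\ell L$ bound the depths of all the trees. There are three passes.

First, from the leaves upward, each user $v$ computes

$$q_v=\min\Big\{\ell,\ (\text{queue length of }v)+\sum_uq_u\Big\},$$

where $u$ ranges over its children in the tree, and sends it to its parent. Second, each user announces the numbers $q_u$ of its children to all its island neighbors. The schedules of these two passes depend only on $G$.

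Third, a non-root user $v$ at depth $i$ forwards one report in each of the frames $D-i+1,\dots,D-i+q_v$. The second pass has made these frames known to everyone involved. For $s\le q_v$, the number of reports that have been available to $v$ before its $s$-th frame is its initial queue length plus $\sum_u\min\{s,q_u\}$. This is at least $s$, so the schedule is feasible.

By induction, $q_v$ is the smaller of $\ell$ and the number of reports in the subtree of $v$. The leader can therefore read $\min\{\ell,Q_B\}$ reports, and it knows whether it is busy. Reports from the same user stay in order. Over all levels and epochs, the copies of a report cross at most $\sum_jCr_jL\le C\ell L$ edges. The first two passes use $CmL$ words per epoch.

*Download.* The leader of $B\in\mathcal P_j$ sends $1+|\Gamma(B')|$ words to each child $B'$, with dummy content if necessary. It releases one word per frame, and each word descends one tree edge per frame. This schedule has no conflicts and depends only on $G$.

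An edge leaving a child of $B$ was cut in $B$, in an ancestor of $B$, or in forming $\mathcal P_0$. By Lemma 1, there are at most $C\ell$ such edges. Since $B$ is connected, its number of children exceeds the number of edges cut in $B$ by at most one. The leader thus sends at most $C\ell$ words, and a level takes $C\ell L$ frames.

In the whole island, at most $Cm/r_j$ edges join different clusters of $\mathcal P_{j+1}$. Level $j$ therefore sends at most $Cm/r_j$ words over $Cr_jL$ edges each, and one further word per cluster over at most $|B|$ edges. Summing over the levels gives $CmL^2$ edge crossings per epoch.

Altogether, an epoch needs $C\ell L^2$ frames, which fit in $\tau$ slots. The number of departures is at most $CL^2(mhL^2+M\ell L)\le C\tau(mh/\ell+M)$. ∎

The next lemma shows that a busy leader causes a loss only along the edges between its children. The reports that it reads pay for this loss.

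**Lemma 3.** *Outside $E_1$, the clusters that take control for an epoch $k\ge2$ partition the island. The allocation $x^k$ puts their boundaries on band 2. Subject to this, it maximizes the sum of the indices, each taken at the level of the controlling cluster. The number $c_k$ of edges between controlling clusters satisfies*

$$\sum_{k=2}^hc_k\le Cmh/\ell+CLM.$$

*Proof.* From one epoch to the next, $Q_B$ becomes $(Q_B-\ell)^+$ plus the number of new reports from $B$. By induction, $Q_{B'}\le Q_B$ whenever $B'\subseteq B$. Hence all descendants of a non-busy cluster are non-busy. Singletons are never busy, so the controlling clusters form a partition. Both endpoints of an edge between two of them are put on band 2, so their decisions are compatible.

A non-busy leader has read all its reports and knows the current estimates in its cluster. We show by induction on the epoch that it also knows the required bonuses, and that its solution is the one played.

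Suppose that level $i$ is in control. In every earlier epoch in which level $i$ controlled this cluster, the leader itself computed the entries played there. It therefore knows $\beta^i$. Moreover, the bands in $B'\setminus\Gamma(B')$ affect only the indices of users of $B'$. The lexicographically first maximizer of a parent thus restricts to the lexicographically first maximizer of each child. So the solution of the controlling leader is reproduced at every lower level. Each singleton receives the bands of its neighbors, and knows which entry it plays.

Finally, Lemma 1 bounds $c_k$ by $Cm/\ell$ plus $C\ell$ for each cluster that was busy in the preceding upload. A busy leader reads $\ell$ reports, and at most $(J+1)M$ copies are read in total. ∎

Let $p_e(k,w)$ and $\beta_e(k)$ be defined as in (2), but counting all the plays of $e$. Then

$$\frac1{2\ell}\le\beta_e(k)\le\beta^i_e(k)\qquad\text{for every }i.\tag{3}$$

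**Lemma 4.** *Let $e$ be an entry of a user that has $S_v$ changes in the $h$ epochs. Outside $E_1\cup E_2$, the following hold.*

1. *The estimate $\hat\mu_e$ changes at most $CL(1+S_v)$ times.*
2. *There are numbers $\eta_e(k)\ge0$ with $\sum_{k\le h}\eta_e(k)\le CL^2\Lambda(1+S_v)$ such that, in every slot $t$ of epoch $k$,*
$$\mu_e(t)-\hat\mu_e(k)\le12a\beta_e(k)+\eta_e(k).$$
*If $e$ is played in epoch $k$, the same bound holds for $\hat\mu_e(k)-\mu_e(t)$.*
3. *For each $i$, the sum of $\beta^i_e(k)$ over the epochs in which $e$ is played under level $i$ is at most $CLh/\ell$.*

*Proof.* *Part 1.* In a run without a change, $I_e$ contains the true mean. So at most $S_v$ runs end in a detection. The quantity $\max\{|I_e|,1/\ell\}$ can halve at most $J$ times in a run.

*Part 2.* Suppose that $e$ has already been played in the current run. The updating rule gives $|\hat\mu_e-y|\le2|I_e|+3/\ell$ for every $y\in I_e$. Let $W$ be a window of the run on which the mean has a constant value $\nu$. Both $|I_e|$ and $|y-\nu|$ are at most $2a/\sqrt{|W|}$. With (3), we obtain

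$$|\hat\mu_e(k)-\nu|\le\frac{6a}{\sqrt{|W|}}+6a\beta_e(k).\tag{4}$$

Call an epoch *clean* if the user has no change in it. Let $w=w_k$ be the largest number such that epochs $k-w,\dots,k-1$ are clean and lie in the same run as $k$. We have $w_{k+1}=w_k+1$ unless epoch $k$ contains a change or ends a run. Each value of $w$ therefore occurs at most $2S_v+1$ times.

Put $\eta_e(k)=1$ if epoch $k$ is not clean, if $w=0$, or if $k$ is the first play of the run. There are at most $C(1+S_v)$ such epochs. In the other epochs before the first play of a run, $\hat\mu_e=1$ and we can take $\eta_e(k)=0$.

In all the remaining epochs, (4) applies to the current mean, with a window of $w+\ell p$ samples, where $p=p_e(k,w)$. Write $\beta=\beta_e(k)$ and $w_0=16a^2\Lambda^2$. There are four cases.

(i) *$p\ge1$.* We have
$$\frac1{\sqrt{\ell p}}\le\frac1{2w}+\frac w{2\ell p}\le\frac1{2w}+\beta.$$
Take $\eta_e(k)=3a/w$. These terms sum to at most $CaL(1+S_v)$.

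(ii) *$p=0$ and $w\le w_0$.* Take $\eta_e(k)=6a/\sqrt w$. These terms sum to at most $Ca^2\Lambda(1+S_v)$.

(iii) *$p=0$, $w>w_0$ and $\Lambda=\ell^{1/3}$.* Here $w^{3/2}\ge\ell$, so $1/\sqrt w\le w/\ell\le\beta$. Take $\eta_e(k)=0$.

(iv) *$p=0$, $w>w_0$ and $\Lambda=1/\Delta_m$.* Let $k-g$ be the last play of $e$, which lies in the current run. Let $s$ be the number of changes of the user in that epoch. Its $\ell$ samples contain a window $W$ with a constant mean $\nu$ and $|W|\ge\ell/(s+1)$.

If $|W|>w$, any point of $I_e$ is within $2a/\sqrt w$ of both $\nu$ and the current mean. Since $4a/\sqrt w<\Delta_m$, condition (1) makes these two means equal. If $|W|\le w$, we use the window of the last $w$ probes instead. Either way, (4) applies to the current mean with a window of length at least $\ell/(s+1)$. Since $\beta\ge w/\ell$ and $\beta\ge g/(2\ell)$,

$$\sqrt{\frac{s+1}\ell}\le\Big(\frac1{2w}+\frac w{2\ell}\Big)+\Big(\frac sg+\frac g{4\ell}\Big)\le\frac1{2w}+\frac sg+\beta.$$

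Take $\eta_e(k)=3a/w+6as/g$. Each pair $(k-g,g)$ occurs once, so these terms sum to at most $CaL(1+S_v)$.

*Part 3.* Let $k_1<k_2<\cdots$ be the plays under level $i$. Put $k_0=0$ and $g_u=k_u-k_{u-1}$. If $p^i_e(k_u,w)=p$, then $w\le g_u+\dots+g_{u-p}$. Hence

$$\ell\beta^i_e(k_u)\le\sum_{s=0}^{u-1}\frac{g_{u-s}}{s+1}.$$

Summing over $u$ gives at most $h(1+\ln h)$. ∎

We now combine the four lemmas.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1), H-CD satisfies, for every $n$ and $T$,*

$$\mathbb E[\mathcal R(T)]\le C\ln^6\ell\left[\frac{nT}\ell+\ell\,\min\Big\{\ell^{1/3},\frac1{\Delta_m}\Big\}\big(n+\mathbb E[S_T]\big)\right].$$

*The expected number of band switches obeys the same bound.*

*Proof.* Putting the frozen users on band 2 in the comparator, and ignoring their rewards, costs at most $Cn/\ell$ per slot. By Lemma 2, the islands on which $E_1\cup E_2$ occurs cost at most $2n/\ell$ per slot in expectation.

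Consider any other island, and a slot of an epoch $k\ge2$. Modify the comparator further by putting the boundaries of the controlling clusters on band 2. This loses at most $2(d+1)c_k$. By Lemma 3, the index sum of the modified comparator is at most that of $x^k$. Apply Lemma 4(2) and (3) to both allocations. The regret of $x^k$ in this slot is at most

$$2(d+1)c_k+2\sum_e\eta_e(k)+24a\sum_{e\text{ played}}\beta_e^{i(e)}(k),$$

where $i(e)$ is the level that controls $e$.

Let $S$ be the number of changes on the island in the $h$ epochs. Each user has at most $K^{d+1}$ entries, so Lemma 4(1) gives $M\le CL(m+S)$. The first epoch costs at most $m\tau$. Each departure from a default band costs at most $d+1$. By Lemmas 2–4, the regret of the $h$ epochs is at most

$$C\tau\left[L^3\,\frac{mh}\ell+L^2\Lambda(m+S)\right].$$

Complete the last epoch with constant means, and sum over the islands and the at most $1+T/(\tau\ell^2)$ cycles. Since $\Lambda\le\ell$ and $\tau\le C\ell L^4$, the bound follows.

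For the switches, a user changes its default band at most once per epoch, and each departure adds at most two switches. On a failed island, there is at most one switch per user and slot. ∎

The same indices give the centralized benchmark.

**Proposition 1.** *On any graph of degree at most $d$, and even for $\Delta_m=0$, a controller that sees all rewards and selects all bands can achieve*

$$\mathbb E[\mathcal R(T)]\le C\ln^2\ell\,\big[nT/\ell+\ell(n+\mathbb E[S_T])\big].$$

*For $\lambda\le1/2$, its long-run regret per user and slot is thus at most $C\sqrt\lambda\ln^2(1/\lambda)$.*

*Proof.* Let each epoch be a single slot, with one sample per play and no probes. The controller maximizes the sum of $\hat\mu_e+12a\beta_e$. Treat the exceptional epochs as in Lemma 4(2). In the others, use (4) if $p\ge1$, and the trivial bound 1 if $p=0$. The estimation error is at most

$$\frac{9a}{\sqrt{1+p}}+6a\beta\le\frac{9a}2\Big(\frac\ell w+\frac w{\ell(1+p)}\Big)+6a\beta\le\frac{5a\ell}w+12a\beta.$$

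Hence $\sum_k\eta_e(k)\le C\ell L^2(1+S_v)$ in each cycle. The noise bound fails for a given entry with probability at most $1/\ell$, and we then take $\eta_e\equiv1$.

The regret of a slot is at most $2\sum_e\eta_e+24a\sum_{e\text{ played}}\beta_e$. The argument of Lemma 4(3) bounds the bonuses. Summing over the cycles proves the first claim, and $\ell\asymp\lambda^{-1/2}$ gives the second. ∎

## 4 Mathematical Characterization of the Cost of Decentralization

We now construct a network on which no decentralized policy improves on H-CD by more than logarithmic factors. It contains many tests, a few of which hide a small extra reward. Running a test without loss requires a long strip of users to play a secret key. A small number of changes renews all the keys.

Let $\Delta_m\le1/4$ and let $\lambda$ be sufficiently small. Put

$$\epsilon=\max\{\Delta_m,\lambda^{1/7}\},\qquad r=\left\lceil\sqrt{\epsilon^3/\lambda}\right\rceil,\qquad P=\lceil r/\epsilon^3\rceil,\qquad b=\lceil8\log_2P\rceil,\qquad n_T=\lceil\epsilon^{-2}\rceil.$$

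Since $\lambda\le\epsilon^7$ and $\epsilon\le1/4$, we have $n_T\le r\le P/64$. Also, $r\ge\lambda^{-2/7}$ is large.

**The Network:** Take an $rb\times rb$ square lattice, with eight users at each site. Two users are neighbors if their sites are equal or adjacent. This is a unit-disk graph of degree at most 39.

By [15], a planar graph with $s$ weighted vertices has a set of at most $2\sqrt{2s}$ vertices whose removal leaves components with at most two thirds of the weight. Applying this to the sites occupied by a subgraph gives Assumption 1 with $\kappa=23$.

Read band 1 as the bit 1 and every other band as 0. At each site, three users are *pilots*, and the other five hold bits $\mathsf H,\mathsf V,\mathsf F,\mathsf G,\mathsf O$. Divide the lattice into $b\times b$ *tiles* $(i,j)$, where $1\le i,j\le r$. The tiles form $r$ horizontal and $r$ vertical *strips*. The *corner* of a tile is its top-left site.

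The environment consists of a *key* $\omega_j\in\{0,1\}^b$ for each vertical strip, and one *marked* tile in each horizontal strip. Each lattice column thus has a key bit. A site is *faulty* in a slot unless it satisfies all of the following rules.

1. Its three pilots are 1.
2. Its $\mathsf H$ equals that of the site to its left, if there is one.
3. Its $\mathsf V$ equals that of the site above it. In the top row, $\mathsf V$ equals the key bit.
4. Its $\mathsf O$ equals that of its left and upper neighbors within the same tile. On the main diagonal of a tile, $\mathsf O=1$ implies $\mathsf H=\mathsf V$.
5. $\mathsf F\ge\mathsf F_{\rm left}$ and $\mathsf G\ge\mathsf G_{\rm above}$, where missing neighbors count as 0. At a corner with $\mathsf O=1$, both inequalities are strict.

A tile is *active* if its corner is not faulty and has $\mathsf O=1$. The mean reward of a user $v$ is

$$\mu_v=\begin{cases}
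1/2+\epsilon&\text{at the corner of an active marked tile},\\
1/2&\text{at any other non-faulty site},\\
1/4&\text{if }v\text{ is the only user of }N[v]\text{ on band 1},\\
0&\text{otherwise}.
\end{cases}$$

If at most two users of $N[v]$ are on band 1, the site of $v$ violates rule 1. Hence the cases are disjoint, and Assumption 2 holds with $\Delta_I=1/4$. Condition (1) holds because $\Delta_m\le\epsilon\le1/4$.

In each slot, with probability $1/P$, all the keys and marks are redrawn independently and uniformly. This is a Poisson arrival process in slotted time. A redraw affects only the top row and the old and new marked corners, so it makes at most $24rb$ changes. Since $n=8r^2b^2$ and $rP\ge1/\lambda$, the rate is at most $3/(rbP)\le\lambda$.

Call an active tile *sound* if neither of its two strips contains a faulty site. Let $f_t$ be the number of faulty sites in slot $t$, and $A_t$ the number of active marked tiles. Let $Z$ be the number of vertical strips that contain a mark.

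**Lemma 5.** *In every slot, the following hold.*

1. *At most $4f_t$ active tiles are not sound.*
2. *If tile $(i,j)$ is sound, then in every lattice column, the $b$ bits $\mathsf H$ of horizontal strip $i$ spell $\omega_j$.*
3. *The regret is at least $\max\{f_t,\ 8\epsilon(Z-A_t)\}$.*

*Proof.* The corners of a horizontal strip lie on one lattice row. Along this row, $\mathsf F$ rises at each active corner. Between two rises there is a fall, which is a fault. Thus, a strip with $f$ faults has at most $f+1$ active tiles. The same holds for vertical strips, using $\mathsf G$. Since $f+1\le2f$ for $f\ge1$, part 1 follows.

In a sound tile, rule 4 gives $\mathsf O=1$ throughout, and hence $\mathsf H=\mathsf V$ on the diagonal. By rule 3, these bits spell $\omega_j$. Rule 2 copies them along the strip. This proves part 2.

For part 3, choose one marked tile in each of the $Z$ vertical strips. These tiles lie in different horizontal strips. Set the pilots to 1 and $\mathsf V$ to the key bits. For each chosen tile, set $\mathsf O=1$ on the tile and let $\mathsf H$ spell its key along its horizontal strip. Set $\mathsf F=1$ from its corner rightward and $\mathsf G=1$ from its corner downward. Set all other bits to 0.

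This allocation has no fault and earns $n/2+8\epsilon Z$. A faulty site earns at most $1/4$ in place of 4, so the regret is at least $3f_t+8\epsilon(Z-A_t)$. The bound for vertical strips gives $A_t\le Z+f_t$. Since $8\epsilon\le2$, part 3 follows. ∎

Condition on a redraw at a given slot, followed by $P-1$ slots without one. Number these slots $1,\dots,P$. Let $C_i(t)$ be the number of faults in horizontal strip $i$ up to slot $t$, plus the number of its activations up to slot $t$ that are not sound. Both are counted once in every slot in which they occur. If $\mathcal R$ is the regret of the $P$ slots, Lemma 5 gives

$$\sum_iC_i(P)\le5\sum_tf_t\le5\mathcal R.\tag{5}$$

Fix $i$. Let $\mathbb P_j$ be the law when the mark of strip $i$ is on tile $(i,j)$, and $\mathbb P_0$ the law when this strip has no mark. The keys and the other marks remain random.

The next lemma is the only place where decentralization is used. It says that a strip pays about one fault in every lattice column for each key that it displays.

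**Lemma 6.** *Fix $\Theta>0$. With $\mathbb P_0$-probability at least $1-P^{-4}$, at most $\Theta/(rb)$ tiles of strip $i$ are sound in some slot $t$ with $C_i(t)\le\Theta$.*

*Proof.* Condition on the history before the redraw, the seed, all the noise variables, and the marks. The keys remain independent and uniform.

A *section* is the set of $b$ sites of strip $i$ in one lattice column. Its *fault list* records each of its faults by the slot, the site, and the user who has mean $1/4$, if there is one. There are at most $9bP$ possible records.

The fault list determines the actions of the $8b$ users of the section. Indeed, suppose that their actions are known up to slot $t$. At a faulty site, the list gives the means. At a non-faulty site, the means are determined by the marks and by the site's own bit $\mathsf O$. Since the noise is fixed, we know all the observations of these users up to slot $t$, and hence their actions in slot $t+1$.

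Run this recursion for an arbitrary list, treating every unlisted pair (site, slot) as non-faulty. The bits $\mathsf H$ then form a sequence of $P$ words in $\{0,1\}^b$. This sequence does not depend on the keys.

Put $u=\lfloor\Theta/(rb)\rfloor$. For small $\lambda$, the number of ways to choose a section and a list with at most $u$ records is at most

$$rb(9bP+1)^u\le P^{2u+2}.$$

For each choice, the probability that the sequence contains $\omega_j$ for at least $u+1$ indices $j$ is at most

$$(rP2^{-b})^{u+1}\le P^{-6(u+1)}.$$

Therefore, with probability at least $1-P^{-4}$, every such sequence contains $\omega_j$ for at most $u$ indices.

Let $t^*$ be the last slot with $C_i(t^*)\le\Theta$. If there is none, there is nothing to prove. One of the $rb$ sections has at most $u$ faults up to $t^*$. The words that it actually displays up to $t^*$ form a prefix of one of the above sequences. By Lemma 5(2), they include the key of every tile of the strip that has been sound. ∎

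The users may instead sample a tile without knowing its key. But each such sample increases $C_i$, and about $n_T$ samples are needed to notice a mark.

**Lemma 7.** *Let $\delta=\exp(-16/\sigma^2)/100$ and $\Theta=\delta rn_T/4$. The probability that the marked tile of strip $i$ is active in at least $n_T$ of the $P$ slots is at most*

$$\frac1{10}+\frac{\mathbb E[C_i(P)]}\Theta.$$

*Proof.* Let $D_j$ be the event that tile $(i,j)$ is active for the $n_T$-th time in a slot $t\le P$ with $C_i(t)\le\Theta$. At most $\Theta/n_T$ tiles can achieve this without having been sound. By Lemma 6 and $n_T\le r$,

$$\sum_j\mathbb P_0(D_j)\le\frac\Theta{n_T}+\frac\Theta{rb}+rP^{-4}\le\frac{\delta r}2+1\le\delta r$$

for small $\lambda$.

Stop at the $n_T$-th activation of $(i,j)$, or at slot $P$ if that comes first. Up to this time, $\mathbb P_j$ and $\mathbb P_0$ differ in at most $8n_T$ Gaussian observations. Each is shifted by $\epsilon$ and is selected before its noise is drawn. The stopped likelihood ratio therefore has second moment at most

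$$\exp(8n_T\epsilon^2/\sigma^2)\le\exp(16/\sigma^2)$$

under $\mathbb P_0$. The event $D_j$ is determined by the keys and the stopped history. The Cauchy–Schwarz and Jensen inequalities give

$$\frac1r\sum_j\mathbb P_j(D_j)\le\exp(8/\sigma^2)\Big(\frac1r\sum_j\mathbb P_0(D_j)\Big)^{1/2}\le\frac1{10}.$$

If the marked tile $(i,j)$ is active $n_T$ times and $D_j$ fails, then $C_i(P)>\Theta$. Markov's inequality completes the proof. ∎

We can now state the main result.

**Theorem 2.** *Fix $K\ge2$, $\sigma>0$, $d\ge39$, $\kappa\ge23$ and $0<\Delta_I\le1/4$. There is $\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$ and $0\le\Delta_m\le1/4$,*

$$\frac c{\ln^2(1/\lambda)}\ \le\ \frac{\rho(\lambda,\Delta_m)}{\min\{\sqrt{\lambda/\Delta_m},\ \lambda^{3/7}\}}\ \le\ C\ln^6(1/\lambda).$$

*The upper bound holds for all $d$, $\kappa$ and $\Delta_I>0$. It remains valid if a unit cost is charged for every band switch.*

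*Proof.* The denominator equals $\sqrt{\lambda/\epsilon}$.

For the upper bound, take $\ell\asymp\sqrt{\epsilon/\lambda}$ in Theorem 1. If $\epsilon=\Delta_m$, then $\Lambda\le1/\epsilon$. Otherwise, $\ell\asymp\lambda^{-3/7}$ and $\Lambda\le\ell^{1/3}\le C/\epsilon$. In both cases,

$$\frac1\ell+\lambda\ell\Lambda\le C\sqrt{\lambda/\epsilon}.$$

For the lower bound, take any policy on the network constructed above. Lemma 7 and (5) give

$$\mathbb E\sum_{t=1}^PA_t\le rn_T+P\Big(\frac r{10}+\frac{5\,\mathbb E[\mathcal R]}\Theta\Big).$$

We have $n_T\le P/10$ and $\mathbb E[Z]=r\big(1-(1-1/r)^r\big)\ge3r/5$. By Lemma 5(3),

$$\mathbb E[\mathcal R]\ge8\epsilon P\Big(\frac{2r}5-\frac{5\,\mathbb E[\mathcal R]}\Theta\Big).$$

So either $\mathbb E[\mathcal R]\ge r\Theta/25$ or $\mathbb E[\mathcal R]\ge8\epsilon Pr/5$. In both cases, $\mathbb E[\mathcal R]\ge cr^2/\epsilon^2$.

Each slot starts an interval of this kind with probability $P^{-1}(1-1/P)^{P-1}\ge1/(3P)$. These intervals are disjoint, and the regret of every slot is non-negative. Consequently,

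$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{nT}\ge\frac{cr^2}{\epsilon^2nP}\ge\frac{c\,\epsilon}{rb^2}\ge\frac{c\sqrt{\lambda/\epsilon}}{\ln^2(1/\lambda)}.$$

This completes the proof. ∎

Proposition 1 applies to the same graph. For $\Delta_m\le\lambda^{1/7}$, every decentralized policy is therefore worse than a controller by a factor of at least $\lambda^{-1/14}$, up to logarithms.

## 5 Case-Study: RAT Selection by Interfering Links

**System Model:** Place transmitter–receiver pairs in the plane, with a bounded number in each unit disk. Two links are neighbors if they are within a fixed distance, and more distant interference is treated as noise. Assumption 1 then holds. Let band 1 be a sub-6GHz band. The other bands may be sub-6GHz or mm-wave.

Let $g_{uv}$ be the mean power received by link $v$ from transmitter $u$, in the band and slot under consideration. Let $\sigma_N^2$ be the noise power. With Rayleigh fading, the coverage probability at threshold $\gamma$ is

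$$\mu_{v,t}(x)=\exp\Big(-\frac{\gamma\sigma_N^2}{g_{vv}}\Big)\prod_{u\sim v:\ x_u=x_v}\Big(1+\frac{\gamma g_{uv}}{g_{vv}}\Big)^{-1}.$$

Following [1], we take this as the mean reward. Suppose that on band 1 we always have $g_{vv}\ge\gamma\sigma_N^2$, and $\gamma g_{uv}\ge\theta g_{vv}$ for all neighbors $u$ and some $\theta>0$. Then Assumption 2 holds with $\Delta_I=\theta/(3+3\theta)$.

**Consequences:** Let blockages alter the powers at each receiver at Poisson instants of rate $\lambda$, with any dependence between receivers. By Theorem 2, H-CD loses at most $C\lambda^{3/7}\ln^6(1/\lambda)$ in average coverage probability. The comparison is with a planner who knows all the current mean powers.

If the blockage states give coverage levels that satisfy (1) with a fixed $\Delta_m>0$, the loss falls to $O(\sqrt\lambda\ln^6(1/\lambda))$. Up to logarithms, this is the worst-case rate of an isolated user. Both bounds include the cost of switching RATs, and neither depends on the number of links.

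## 6 Conclusion

We have determined, up to logarithmic factors, how well a planar network of bandit learners can track its optimal allocation without a controller. The regret is $\sqrt{\lambda/\Delta_m}$ down to the change size $\lambda^{1/7}$, and $\lambda^{3/7}$ below it. The minimum change size does not affect the worst-case exponent of a single learner, but it decides whether signaling by interference can replace a controller.

The result concerns regret, not computation. H-CD knows the graph, is tuned using $\lambda$ and $\Delta_m$, and solves its cluster problems exactly. The lower bound uses specially designed local rewards and a common Poisson clock. It remains open whether the exponent $3/7$ is also necessary for coverage-probability rewards, or when the users have independent Poisson clocks.
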